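# An exact limit on correcting misclassification bias in time series when classification probabilities differ between units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed estimator of Kloos tracks a base rate over time from classifier predictions and a single test set. It assumes that all units in a class share the same classification probabilities. We determine how well any method can do when every unit has its own. We assume that a unit's predictions can be linked over time and are conditionally independent, that its Youden index lies in a known interval $[d_-,d_+]$, and that at most a fraction $\Delta$ of the units changes class per period. The target is the base rate in a period $t\le 1/(2\Delta)$, and predictions are available up to period $T\ge t$.

Corrections based on predicted proportions and the confusion matrix have a worst-case error that grows linearly in $t$. If changes are irreversible and the predictions go back at least $T$ periods, the smallest possible worst-case root mean squared error converges in large samples to exactly

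$$\frac{\Delta}{2}\sum_{m=T-t+1}^{T}\operatorname{sech}^2\!\Big(m\operatorname{artanh}\sqrt{d_-/d_+}\Big).$$

This limit is positive for every publication delay but bounded in $t$, and an explicit estimator attains it. For $d_+=1$, $d_-\le 1/2$ and $T=t$, we also find the order of the error with $N$ units, provided that $\Delta\ge N^{-\gamma}$ for a fixed $\gamma<1/2$. For the same parameters, allowing reversals raises the large-sample error in long series from order $\Delta d_-^{-1/2}$ to order $\Delta d_-^{-2}$, up to logarithmic factors.

Keywords: Misclassification bias, quantification, official statistics, minimax lower bound, publication delay

## 1. Introduction

Statistical institutes use classifiers to estimate the proportion of a population that belongs to a class, the *base rate*. Counting predicted labels gives a biased estimate, which can be corrected with a manually labelled test set [1]. Labelling is expensive, so one would like to use the same test set for a whole time series [2]. For that purpose Kloos [3] proposed the *mixed estimator*. It estimates the initial level by calibration and adds an estimate of the subsequent change. That paper ends by recommending an extension to classification probabilities that differ between units, as in [4].

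A variation on the solar panel example of [3] shows the difficulty. Suppose that the specificity is 92% for every house, while the sensitivity is 98% for clear roofs and 68% for shaded roofs. If 200 clear roofs receive panels, the expected number of positive predictions rises by $200\times0.9=180$. If 300 shaded roofs receive panels, it rises by $300\times0.6=180$ as well. The test set was labelled before these installations and cannot tell us which of the two took place. The ambiguity returns in every period, so the errors add up.

However, the institute classifies the same houses repeatedly, and later images carry information about earlier installations. The question is how much of the error this information can remove.

Several lines of work are related. Hidden Markov models correct linked predictions by using classification probabilities that are shared between units [5]. Unit-specific success probabilities are studied in [6,7]. The closest model is that of Vinayak, Kong and Kakade [7], who estimate the distribution of changes in these probabilities around a known event. In our problem the date of a change is hidden and differs between units, and the target is the number of units that changed.

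We borrow three ideas. The first is to bound panel averages through moment problems and polynomial approximation, as in [8]. The extremal polynomial we need is the one that Wu and Yang [9] use for support size estimation. The second is that a difference of two exchangeable observations keeps mean zero when multiplied by a function of the other periods [10, Eq. (6)]. The third is moment matching against one-sided alternatives: the power of $\log N$ in Theorem 3 has a Gaussian counterpart in the work of Carpentier et al. [11].

Our main contribution is the exact large-sample minimax error for irreversible changes, as a function of the publication delay. The lower bound covers all estimators and holds even if the whole population is labelled at time 0. The matching *linked estimator* keeps the level-plus-change form of the mixed estimator. To our knowledge, this limit and the rates in Theorems 3 and 4 are new.

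Section 2 gives the model and a lower bound for the existing corrections. Section 3 presents the linked estimator and the optimality results. Section 4 discusses them, and the Appendix contains the proofs.

## 2. Model with unit-specific classification probabilities

The periods are $r=1-L,\dots,T$, where $L\ge1$. The test set is labelled in period 0, so $L=1$ means that there are no earlier predictions. We estimate the base rate in period $t$, with $1\le t\le T$, and call $T-t$ the *delay*.

Each unit has true labels $Y_r\in\{0,1\}$, a specificity $p_{00}$ and a sensitivity $p_{11}$. We write $a=1-p_{00}$ for its false positive rate and $d=p_{00}+p_{11}-1$ for its Youden index. The triple $(a,d,(Y_r)_r)$ is the *type* of the unit. Given the type, the predictions $Z_r\in\{0,1\}$ are independent, with

$$P(Z_r=1\mid\text{type})=a+dY_r. \tag{1}$$

A type is admissible if $a\ge0$, $a+d\le1$ and $d_-\le d\le d_+$, for known constants $0<d_-<d_+\le1$. We put

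$$\kappa=d_-/d_+,\qquad \theta=\operatorname{artanh}\sqrt\kappa .$$

The $N$ units are independent, and their types follow an unknown distribution $\Pi$ on the admissible types. We observe all predictions of every unit, and the label $Y_0$ of the first $n$ units, where $1\le n\le N$. The base rate is $\alpha_r=\Pi(Y_r=1)$. It differs from the realised proportion by at most $1/(2\sqrt N)$ in root mean square.

Throughout, we assume for a known $\Delta>0$ that

$$\Pi(Y_r\ne Y_{r-1})\le\Delta\ \text{ for all } r,\qquad t\Delta\le\tfrac12 . \tag{2}$$

This defines the *two-way model*. In the *one-way model*, every label sequence is also non-decreasing: panels are installed but not removed. Neither model restricts how the date of a change depends on $(a,d)$. The minimax root mean squared error (RMSE) in the one-way model is

$$R=\inf_{\hat\alpha}\sup_\Pi\big(E(\hat\alpha-\alpha_t)^2\big)^{1/2},$$

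and $R^{\leftrightarrow}$ denotes the same quantity in the two-way model.

As in [3], the classification probabilities of each unit are constant over time. Their averages within a class can now drift, because units move between the classes. As $n,N\to\infty$, the mixed estimator converges to

$$\alpha_0+\frac{EZ_t-EZ_0}{E[Z_0\mid Y_0=1]-E[Z_0\mid Y_0=0]},$$

whenever this expression is defined. We call an estimator *aggregate* if its probability limit is determined by the distribution of $(Y_0,Z_0)$ and the means $EZ_r$. The mixed estimator, the five estimators of [1] and their continuous combinations are all aggregate.

**Proposition 1.** In the one-way model, the probability limit of any aggregate estimator differs from $\alpha_t$ by at least $t\Delta(1-\kappa)/2$ for some $\Pi$.

*Proof:* See Appendix.

## 3. Linked estimator

To count the units that change between periods $u<v$, we pair predictions on opposite sides of that interval. For $1\le m\le\min\{T-v+1,\,L+u\}$, let

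$$D_j=Z_{v+j-1}-Z_{u-j+1},\qquad j=1,\dots,m .$$

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$. For a polynomial $F(x)=\sum_{j=0}^{k-1}c_jx^{j+1}$ with $1\le k\le m$, define

$$\phi=D_1\sum_{j=0}^{k-1}c_j\binom{m-1}{j}^{-1}e_j(D_2,\dots,D_m). \tag{3}$$

**Lemma 1.** In the one-way model,

$$E[\phi\mid\text{type}]=(Y_v-Y_u)F(d). \tag{4}$$

If moreover $0\le F\le1$ on $[0,1]$, then

$$(E\phi^2)^{1/2}\le 2k^2\exp\{11(k^4/m)^{1/3}\}. \tag{5}$$

We therefore want $F$ to be close to 1 on $[d_-,d_+]$. With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, we take

$$F_k(x)=\frac{\cosh(2k\theta)-\mathcal T_k\!\left(\frac{d_++d_--2x}{d_+-d_-}\right)}{\cosh(2k\theta)+1}. \tag{6}$$

For $s=1,\dots,t$, put

$$m_s=\min\{T-s+1,\,L+s-1\},\qquad \varepsilon_s=\operatorname{sech}^2(m_s\theta),\qquad \Gamma=\frac\Delta2\sum_{s=1}^t\varepsilon_s .$$

Let $\hat\delta_s$ be the average of Eq. (3) over the $N$ units, with $(u,v)=(s-1,s)$, $k=m=m_s$ and $F=F_{m_s}$. For example, if $m_s=2$ and $\bar d=(d_-+d_+)/2$, we average

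$$\frac{Z_s-Z_{s-1}}{\bar d}\left(2-\frac{Z_{s+1}-Z_{s-2}}{\bar d}\right).$$

The linked estimator is

$$\hat\alpha_{\mathrm{link}}=\hat\alpha_0+\sum_{s=1}^t\hat\delta_s+\Gamma . \tag{7}$$

Here $\hat\alpha_0$ is any estimator of $\alpha_0$. It may be the calibration estimator, or the baseline estimator, which is the mean of the $n$ labels and has RMSE at most $1/(2\sqrt n)$.

**Theorem 1.** In the one-way model, with $\delta_s=\alpha_s-\alpha_{s-1}$, we have $(1-\varepsilon_s)\delta_s\le E\hat\delta_s\le\delta_s$. Moreover,

$$\operatorname{RMSE}(\hat\alpha_{\mathrm{link}})\le\Gamma+\operatorname{RMSE}(\hat\alpha_0)+K/\sqrt N,$$

where $K$ depends only on $L,T,d_-$ and $d_+$.

**Theorem 2.** In the one-way model, for all $n\le N$,

$$R\ge\frac\Delta2\sum_{m=T-t+1}^{T}\operatorname{sech}^2(m\theta). \tag{8}$$

Suppose that at least one of the following conditions holds:

- (a) $L\ge T$;
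- (b) $d_-+d_+\le1$;
- (c) $\Delta$ is below a positive constant that depends only on $L,T,d_-$ and $d_+$.

Then

$$\Gamma\le R\le\Gamma+\frac1{2\sqrt n}+\frac K{\sqrt N}. \tag{9}$$

In particular, $R\to\Gamma$ as $n,N\to\infty$ with the other parameters fixed.

*Proofs:* See Appendix.

Each value of $m_s$ occurs at most twice, and $\sum_{m\ge1}\operatorname{sech}^2(m\theta)\le1/\theta$. Hence $\Gamma\le\Delta/\sqrt\kappa$ for all $t$, even when $L=1$. Linking thus removes the growth in Proposition 1.

Under (a), $\Gamma$ equals the right-hand side of Eq. (8) and is at most $(\Delta/\theta)e^{-2\theta(T-t)}$. Waiting reduces the error geometrically, but no finite delay removes it. If also $d_+-d_-<1/2$, the proof shows that Theorem 2 remains true when every unit must have $p_{00},p_{11}>1/2$, as in [3].

Table 1 evaluates the bounds for the Youden indices in the solar panel example. There, $\operatorname{sech}^2(m\theta)$ equals $1/3,\ 1/25,\ 1/243,\ 1/2401$ for $m=1,2,3,4$.

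Table 1
Worst-case error in percentage points as $n,N\to\infty$, for $d_-=0.6$, $d_+=0.9$, $\Delta=0.01$ and $L\ge T$

| $t$ | Aggregate estimators (lower bound) | Optimal, no delay | Optimal, delay 1 | Optimal, delay 2 |
|---|---|---|---|---|
| 1 | 0.167 | 0.167 | 0.020 | 0.0021 |
| 5 | 0.833 | 0.189 | 0.022 | 0.0023 |
| 20 | 3.333 | 0.189 | 0.022 | 0.0023 |

The constant $K$ can be large when the series is long and some units are hard to classify. The next theorem accounts for this. It gives the order of the error uniformly in $n,N,t,\Delta$ and $\kappa$.

**Theorem 3.** Fix $0<\gamma<1/2$. Consider the one-way model with $d_+=1$, $d_-=\kappa\le1/2$, $T=t$, any $L\ge1$ and $\Delta\ge N^{-\gamma}$. Put

$$J=\min\left\{t,\ \frac1{\sqrt\kappa}+\frac1{\kappa^2(\log N)^3}\right\}.$$

There are a universal constant $c>0$ and a constant $C_\gamma$ depending only on $\gamma$ such that

$$c\,(n^{-1/2}+\Delta J)\le R\le C_\gamma\,(n^{-1/2}+\Delta J). \tag{10}$$

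*Proof:* See Appendix.

The two terms correspond to the two parts of the mixed estimator: $n^{-1/2}$ is the cost of the level and $\Delta J$ is the cost of the change. The second term in the definition of $J$ dominates until $\log N$ is of order $\kappa^{-1/2}$. For very weak classifiers and long series, the square-root behaviour therefore requires very large populations.

Finally, we allow units to change back.

**Theorem 4.** Consider the two-way model with $d_+=1$, $d_-=\kappa\le1/2$, $T=t$ and any $L\ge1$. There is a universal constant $c>0$ such that, for all $n\le N$,

$$c\,\Delta\min\left\{t,\ \frac1{\kappa^2\log^3(1/\kappa)}\right\}\le R^{\leftrightarrow}\le\frac1{2\sqrt n}+\frac1{\sqrt N}+4\Delta\left\lceil\frac{\log(2t)}{\kappa^2}\right\rceil. \tag{11}$$

*Proof:* See Appendix.

For example, let $t=\lceil\kappa^{-2}\rceil$ and $n,N\to\infty$. The error is of order $\Delta\kappa^{-1/2}$ in the one-way model. In the two-way model it is of order $\Delta\kappa^{-2}$, up to powers of $\log(1/\kappa)$, although the bound on the number of changes is the same.

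## 4. Conclusion and discussion

When classification probabilities differ between units, no estimator based on one initial test set and finitely many periods is uniformly consistent. The mean squared error of order $1/n$ that [3] obtains for common probabilities therefore cannot be extended to this model.

The mixed estimator can still be improved considerably. For irreversible changes, the linked estimator replaces a large-sample error that grows with the length of the series by one that stays bounded. Under the conditions of Theorem 2, no method has a smaller worst-case limit. The formula for $\Gamma$ also tells an institute how much it can gain by revising a provisional figure.

Our upper bounds rely on predictions being independent over time given the type, and on known bounds for the Youden index. We have not determined the exact limit when conditions (a)–(c) all fail. The constants in Theorem 3 are not optimised, and Theorem 4 leaves a logarithmic gap.

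## Appendix

### Preliminaries

We use two standard results. The first is Le Cam's two-point bound. Suppose that two distributions in a model have values of $\alpha_t$ that differ by $g$, and that the total variation distance between the distributions of the full data is $\tau$. Then every estimator satisfies, under at least one of the two,

$$\operatorname{RMSE}\ge\tfrac12\,g\sqrt{1-\tau}. \tag{12}$$

The second is V. A. Markov's inequality [12]. A polynomial $f$ of degree at most $k$ satisfies $\|f^{(j)}\|\le k^{2j}\|f\|/(2j-1)!!$ in the maximum norm on $[-1,1]$. On $[0,1]$ this becomes

$$\frac{\|f^{(j)}\|}{j!}\le\frac{(4k^2)^j}{(2j)!}\,\|f\|. \tag{13}$$

The next lemma is a classical extremal property of Chebyshev polynomials (compare [9]). We prove it to obtain the exact constants.

**Lemma 2.** Let $0<\ell<h$, $k\ge1$ and $\varepsilon=\operatorname{sech}^2(k\operatorname{artanh}\sqrt{\ell/h})$. Put $G(x)=\mathcal T_k\big(\frac{h+\ell-2x}{h-\ell}\big)$ and $F=(G(0)-G)/(G(0)+1)$.

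(i) We have $F(0)=0$, $0\le F\le1$ on $[0,h]$, and $F\ge1-\varepsilon$ on $[\ell,h]$.

(ii) There are probability measures $\nu_1$ on $[\ell,h]$ and $\nu_0$ on $\{0\}\cup[\ell,h]$ with the same first $k$ moments and with $\nu_0(\{0\})=\varepsilon$.

*Proof.* Since $(h+\ell)/(h-\ell)=\cosh(2\operatorname{artanh}\sqrt{\ell/h})$, we have $G(0)=\cosh(2k\operatorname{artanh}\sqrt{\ell/h})$. Hence $\varepsilon=2/(G(0)+1)$. Part (i) follows because $|G|\le1$ on $[\ell,h]$ and $G$ decreases from $G(0)$ to 1 on $[0,\ell]$.

For (ii), take points $\ell=x_0<\dots<x_k=h$ with $G(x_j)=(-1)^j$. Lagrange interpolation gives

$$f(0)=\sum_jw_jf(x_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},$$

for every $f$ of degree at most $k$. The sign of $w_j$ is $(-1)^j$. Taking $f=1$ and $f=G$ gives $\sum w_j=1$ and $\sum|w_j|=G(0)$. The even weights therefore sum to $1/\varepsilon$.

Let $\nu_1$ put mass $\varepsilon w_j$ on $x_j$ for even $j$. Let $\nu_0$ put mass $\varepsilon|w_j|$ on $x_j$ for odd $j$, and mass $\varepsilon$ on 0. The interpolation identity says that their moments of orders $0,\dots,k$ agree. ∎

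For $[\ell,h]=[d_-,d_+]$, the polynomial $F$ is $F_k$ from Eq. (6).

**Proof of Lemma 1.** We condition on the type throughout. The $D_j$ involve disjoint pairs of periods, so they are independent. If $Y_u=Y_v$, then $ED_1=0$ and hence $E\phi=0$. Otherwise the labels are 0 up to $u$ and 1 from $v$ onwards. Every $D_j$ then has mean $d$, so $E\phi=F(d)$. This proves Eq. (4).

Equation (5) is immediate for $m=1$, so let $M=m-1\ge1$. Put $P(x)=F(x)/x$. By Eq. (13), $\|P\|\le\|F'\|\le2k^2$ on $[0,1]$. Let $\mu\in[0,1]$ be the average of $ED_2,\dots,ED_m$, and put $U_j=e_j(D_2-\mu,\dots,D_m-\mu)$. The sum in Eq. (3) equals

$$\sum_{j=0}^{k-1}\frac{P^{(j)}(\mu)}{j!}\binom Mj^{-1}U_j . \tag{14}$$

Indeed, both expressions are symmetric and affine in each of $D_2,\dots,D_m$, and both equal $P(x)$ when all arguments equal $x$. These properties determine the polynomial.

We have $\sum_{r=2}^mE(D_r-\mu)=0$ and $\sum_{r=2}^mE(D_r-\mu)^2=\sum_{r=2}^m ED_r^2-M\mu^2\le M$. For complex $z$, independence therefore gives

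$$E\Big|\sum_jz^jU_j\Big|^2=\prod_{r=2}^m\Big(1+2\operatorname{Re}(z)E(D_r-\mu)+|z|^2E(D_r-\mu)^2\Big)\le e^{M|z|^2}.$$

Averaging over the circle $|z|^2=j/M$ yields $EU_j^2\le(eM/j)^j$ for $j\ge1$.

Now use Eq. (13), $\binom Mj\ge(M/j)^j$ and $(2j)!\ge(2j/e)^{2j}$. The $j$th term of Eq. (14) has $L^2$ norm at most

$$\|P\|\Big(\frac{e^2k^2}{j^2}\Big)^j\Big(\frac{ej}M\Big)^{j/2}=\|P\|\,(A/j)^{3j/2},\qquad A=(e^5k^4/M)^{1/3}.$$

Finally,

$$1+\sum_{j\ge1}(A/j)^{3j/2}\le\Big(\sum_{j\ge0}A^j/j!\Big)^{3/2}=e^{3A/2}.$$

Since $M\ge m/2$, we have $3A/2\le11(k^4/m)^{1/3}$. Together with $|D_1|\le1$, this proves Eq. (5). ∎

### Linked estimator and exact limit

**Proof of Theorem 1.** Equation (4) and Lemma 2(i) give the bounds on $E\hat\delta_s$. As $\delta_s\le\Delta$, the bias of $\sum_s\hat\delta_s$ for $\alpha_t-\alpha_0$ lies in $[-2\Gamma,0]$. Adding $\Gamma$ moves it into $[-\Gamma,\Gamma]$.

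The sum $\sum_s\hat\delta_s$ is an average of $N$ independent copies of a function on $\{0,1\}^{L+T}$. Let $K$ be the largest absolute value of that function, maximised over $t\le T$. The standard deviation of the sum is at most $K/\sqrt N$. The triangle inequality in $L^2$ completes the proof. ∎

The lower bounds share one construction. Fix a false positive rate $a_0$. For a period $s\ge1$ and a probability measure $\nu$ on $\{0\}\cup[d_-,d_+]$, the *group* $\mathcal G(s,\nu)$ is the following distribution of types. Draw $x$ from $\nu$.

- If $x>0$, the unit has $(a,d)=(a_0,x)$ and enters class 1 in period $s$.
- If $x=0$, the unit has $(a,d)=(a_0,d_-)$ and always stays in class 0.

In both cases $Y_0=0$, and given $x$ the predictions are independent with

$$P(Z_r=1\mid x)=a_0+x\,\mathbf 1\{r\ge s\}. \tag{15}$$

**Proof of Theorem 2.** Take $a_0\in[0,1-d_+]$. For each $s\le t$, let $\nu_{0,s},\nu_{1,s}$ be the measures of Lemma 2 for $[d_-,d_+]$ and $k=T-s+1$. For $i=0,1$, let $\Pi_i$ give mass $\Delta$ to each group $\mathcal G(s,\nu_{i,s})$. Give the remaining mass to a common admissible type with constant labels. Both distributions belong to the one-way model.

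By Eq. (15), the probability of any prediction sequence in group $s$ is a polynomial in $x$ of degree at most $T-s+1$. Hence $(Y_0,(Z_r)_r)$ has the same distribution under $\Pi_0$ and $\Pi_1$. The two values of $\alpha_t$ differ by $\Delta\sum_s\nu_{0,s}(\{0\})$. Equation (12) with $\tau=0$ gives Eq. (8).

Under (a), $m_s=T-s+1$ for every $s$, so $R\ge\Gamma$. If $d_+-d_-<1/2$, we can choose $a_0$ in $[0,1-d_+]\cap(\frac12-d_-,\frac12)$ and give the common type $(a,d)=(a_0,d_-)$. All units then have $p_{00},p_{11}>1/2$.

Under (b) or (c), we replace each group for which $m_s=L+s-1<T-s+1$. Draw $x$ from the measures of Lemma 2 with $k=m_s$.

- If $x>0$, the unit has $(a,d)=(d_+-x,x)$ and enters class 1 in period $s$.
- If $x=0$, the unit has $(a,d)=(d_+,d_-)$ and always stays in class 0.

Now $P(Z_r=1\mid x)=d_+-x\,\mathbf 1\{r<s\}$, and there are $L+s-1$ periods before $s$. The distributions of the data again agree, and the values of $\alpha_t$ differ by $2\Gamma$. Under (b) all these types are admissible, so $R\ge\Gamma$.

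If (b) fails, the only inadmissible type is the one with $(a,d)=(d_+,d_-)$. It occurs only in $\Pi_0$, with mass $\eta\le t\Delta$. Let $Q_a$ be the distribution of the data of a unit that stays in class 0 and has false positive rate $a$. It is a polynomial in $a$ of degree at most $L+T$. Interpolation at $L+T+1$ equally spaced points $b_j\in[0,1-d_-]$ gives

$$Q_{d_+}=\sum_j\lambda_jQ_{b_j},\qquad\sum_j\lambda_j=1 .$$

Write $\lambda_j^\pm$ for the positive and negative parts of $\lambda_j$. Remove the inadmissible type. To the type $(b_j,d_-)$ that stays in class 0, give mass $\eta\lambda_j^+$ in $\Pi_0$ and mass $\eta\lambda_j^-$ in $\Pi_1$.

This preserves the equality of the data distributions, both values of $\alpha_t$ and Eq. (2). Before the common type is added, both measures have the same mass, which is at most $T\Delta(1+\sum_j|\lambda_j|)$. Condition (c) is the requirement that this number is at most 1. So $R\ge\Gamma$ in this case too.

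The upper bound in Eq. (9) is Theorem 1 with the baseline estimator. ∎

**Proof of Proposition 1.** Use the groups $\mathcal G(s,\nu_i)$, each with mass $\Delta$, where $\nu_0,\nu_1$ come from Lemma 2 for $[d_-,d_+]$ and $k=1$. Then $\varepsilon=1-\kappa$. Give the remaining mass to the type $(a_0,d_-)$ that is always in class 1, so that both classes occur at time 0.

The two distributions agree on $(Y_0,Z_0)$ and, by Eq. (15), on every $EZ_r$. An aggregate estimator has the same limit under both, while the values of $\alpha_t$ differ by $t\Delta(1-\kappa)$. ∎

### Finite populations

From here on, $d_+=1$, $d_-=\kappa\le1/2$ and $T=t$. The letter $c$ denotes positive universal constants. We have $\sqrt\kappa\le\theta\le2\sqrt\kappa$, so the terms of Eq. (8) with $m\le\kappa^{-1/2}$ are at least $\operatorname{sech}^2 2$. Therefore, for all $n\le N$,

$$R^{\leftrightarrow}\ge R\ge c\,\Delta\min\{t,\kappa^{-1/2}\}. \tag{16}$$

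**Lemma 3.** Let $k\ge2$ be an integer with $\kappa^{-2}k^{-3}>1000\,\kappa^{-1/2}$, and put $q_k=\lfloor(1000k^3\kappa^2)^{-1}\rfloor\ge1$. There are probability measures $\nu_1$ on $[\kappa,\frac14]$ and $\nu_0$ on $\{0\}\cup[\kappa,\frac14]$, with $\nu_0(\{0\})\ge\frac13$, that have the following property.

Let $m\le q_k$ and $\beta\in\{1,2\}$. Draw $x$ from $\nu_i$ and then $m$ independent Bernoulli$(\frac12+\beta x)$ variables. Let $f_i$ be their density with respect to the uniform distribution on $\{0,1\}^m$. Then $\|f_1-f_0\|_2\le4^{-k}$.

*Proof.* The assumption gives $k\sqrt\kappa<1/10$, so $h=k^2\kappa<1/4$. Apply Lemma 2 to $[\kappa,h]$. Since $k\operatorname{artanh}(1/k)\le2\operatorname{artanh}(1/2)=\log3$, we have $\varepsilon\ge9/25>1/3$.

Code the variables as signs $\xi_r$. Given $x$, their density is $\prod_r(1+2\beta x\xi_r)$. Products of distinct signs are orthonormal and the first $k$ moments agree, so

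$$\|f_1-f_0\|_2^2\le\sum_{j>k}\binom mj(4h)^{2j}\le\sum_{j>k}\Big(\frac{16emh^2}{k}\Big)^j\le\sum_{j>k}20^{-j}\le16^{-k}.$$

Here we used $mh^2/k\le1/1000$. ∎

**Proof of Theorem 3.** Write $\Lambda=\log N$. Since $N^{-\gamma}\le\Delta\le1/(2t)$, we have $N>4$, $\Lambda>1$ and $t\le\sqrt N$.

*Lower bound.* First mix two types: $(a,d)=(\frac12,\frac12)$, always in class 0, and $(a,d)=(0,\frac12)$, always in class 1. Both produce fair coin flips as predictions, so only the $n$ labels carry information. The minimax RMSE for a Bernoulli mean is $1/(2\sqrt n+2)$ [13, Section 5.1]. Thus $R\ge1/(4\sqrt n)$.

In view of Eq. (16), it remains to show that $R\ge c\Delta\min\{t,\kappa^{-2}k^{-3}\}$ for $k=\lceil\Lambda\rceil$. If the assumption of Lemma 3 fails, this follows from Eq. (16).

Otherwise put $q=\min\{t,q_k\}$ and $a_0=\frac12$, and take $\nu_0,\nu_1$ from Lemma 3. Let $\Pi_i$ give mass $\Delta$ to each group $\mathcal G(s,\nu_i)$ with $t-q<s\le t$. These types are admissible because $x\le\frac14$. Give the remaining mass, which is at least $\frac12$, to the type $(\frac12,\kappa)$ that stays in class 0.

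All labels at time 0 are zero. Under both distributions, the density of a unit's predictions with respect to the uniform distribution is at least $\frac12$. By Lemma 3, the two densities differ by at most $q\Delta4^{-k}$ in $L^2$. Their $\chi^2$ divergence is therefore at most $2(q\Delta)^216^{-k}\le1/(2N)$.

For $N$ units the divergence is at most $e^{1/2}-1<1$, so $\tau\le\frac12$. The values of $\alpha_t$ differ by at least $q\Delta/3$. Equation (12) gives $R\ge q\Delta/9$, as required.

*Upper bound.* Here $C$ denotes constants that depend only on $\gamma$. We combine periods into blocks and lower the degree of the polynomials.

Let $I$ be the largest integer with $2^I-1<t/2$. Cut $(0,t]$ at the points $2^i-1$ and $t-2^i+1$ for $0\le i\le I$. For $i<I$, the blocks of level $i$ are $(2^i-1,2^{i+1}-1]$ and its mirror image. The middle block has level $I$.

The blocks of level $i$ have total length at most $2^{i+1}$. They lie inside $(2^i-1,\,t-2^i+1]$, so $m=2^i$ is allowed in Eq. (3). Also $2^I\le t$, so there are at most $C\Lambda$ blocks.

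Put $\zeta=(\frac12-\gamma)/44$ and

$$k_i=\Big\lceil\min\big\{2^i,\ (2^i\zeta^3\Lambda^3)^{1/4},\ \Lambda/\sqrt\kappa\big\}\Big\rceil .$$

For each block $(u,v]$ of level $i$, average Eq. (3) over the units, with $m=2^i$ and $F=F_{k_i}$. Our estimator is the baseline estimator plus the sum of these averages.

By Eq. (4), Lemma 2(i) and $\operatorname{sech}^2(k\theta)\le4e^{-2k\sqrt\kappa}$, the absolute bias is at most

$$8\Delta\sum_{i=0}^I2^i\Big(e^{-2^{i+1}\sqrt\kappa}+e^{-2(2^i\zeta^3\Lambda^3\kappa^2)^{1/4}}+N^{-2}\Big)\le C\Delta\big(\kappa^{-1/2}+\kappa^{-2}\Lambda^{-3}\big).$$

For the first two terms we used $\sum_{i\ge0}2^if(2^i)\le2\int_0^\infty f$, which holds for decreasing $f\ge0$. For the third we used $2^I\le\sqrt N$. The absolute bias is also at most $t\Delta$, because $0\le F_{k_i}\le1$. Hence it is at most $C\Delta J$.

For the variance, the definition of $k_i$ gives

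$$(k_i^4/2^i)^{1/3}\le2\zeta\Lambda+2,\qquad k_i^2\le C\Lambda^2\min\{t,1/\kappa\}\le C\Lambda^5J .$$

By Eq. (5), the standard deviations of the block averages sum to at most

$$C\Lambda^6JN^{22\zeta-1/2}=C\Lambda^6N^{-22\zeta}\,N^{-\gamma}J\le C\Delta J .$$

Adding the RMSE of the baseline estimator completes the proof. ∎

### Reversible changes

**Proof of Theorem 4.** *Lower bound.* Put $k=1+\lceil\log_2(1/\kappa)\rceil$. It suffices to show that $R^{\leftrightarrow}\ge c\Delta\min\{t,\kappa^{-2}k^{-3}\}$. If the assumption of Lemma 3 fails, this follows from Eq. (16).

Otherwise take $\nu_0,\nu_1$ from Lemma 3, and put $q=\min\{t,q_k\}$ and $a_0=\frac12$. Since $4^{-k}\le\kappa^2$, we have $q4^{-k}\le1/1000$. Define measures on types by

$$\Omega_i=\frac\Delta2\sum_{s=t-q+1}^t\mathcal G(s,\nu_i),\qquad i=0,1 .$$

They induce almost the same measure on the data. We cancel the remaining difference with a small mass of units that change class often.

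For $\beta\in\{1,2\}$, define $\Omega_i^{(\beta)}$ with the same weights on $(s,x)$ as $\Omega_i$, but with the following types. A unit has $d=1/\beta$, $a=(1-d)/2$ and $Y_0=0$. Its other labels are independent Bernoulli$(\frac12+\beta x\mathbf 1\{r\ge s\})$. These types are admissible.

Given $(s,x)$, the predictions of such a unit are independent and satisfy Eq. (15) for $r\ne0$. The prediction $Z_0$ is Bernoulli$(0)$ for $\beta=1$ and Bernoulli$(\frac14)$ for $\beta=2$. As signed measures,

$$\text{Bernoulli}(\tfrac12)=2\,\text{Bernoulli}(\tfrac14)-\text{Bernoulli}(0).$$

It follows that $\Omega_1-\Omega_0$ induces the same signed measure on $(Y_0,(Z_r)_r)$ as

$$\sigma=2\big(\Omega_1^{(2)}-\Omega_0^{(2)}\big)-\big(\Omega_1^{(1)}-\Omega_0^{(1)}\big).$$

Apply Lemma 3 to the labels $Y_s,\dots,Y_t$, and bound the $L^1$ norm by the $L^2$ norm. This shows that the positive and negative parts $\sigma^\pm$ have combined mass at most $3q(\Delta/2)4^{-k}\le\Delta/500$.

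The non-negative measures $\Omega_1+\sigma^-$ and $\Omega_0+\sigma^+$ induce the same measure on the data. In particular they have the same mass, which is less than 1. Complete both to probability distributions with a common type that has constant labels.

In each period at most $\Delta/2+\Delta/500\le\Delta$ of the mass changes class, so both distributions belong to the two-way model. Their values of $\alpha_t$ differ by at least $q\Delta/6-\Delta/500\ge q\Delta/7$. Equation (12) with $\tau=0$ gives $R^{\leftrightarrow}\ge q\Delta/14$.

*Upper bound.* Let $m=\lceil\kappa^{-2}\log(2t)\rceil$. If $2m>t$, use the baseline estimator. Its absolute bias for $\alpha_t$ is at most $t\Delta\le2m\Delta$.

Otherwise add to the baseline estimator the average over all units of

$$\psi=\operatorname{sign}\sum_{j=0}^{m-1}(Z_{t-j}-Z_j),$$

where $\operatorname{sign}0=0$. We compare $E[\psi\mid\text{type}]$ with $Y_t-Y_0$ for three kinds of units.

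- Units that change class inside one of the two windows of $m$ periods have mass at most $2(m-1)\Delta$. Each has an error of at most 2.
- For the other units with $Y_t=Y_0$, symmetry gives $E[\psi\mid\text{type}]=0$.
- The other units with $Y_t\ne Y_0$ have mass at most $t\Delta$. For these, Hoeffding's inequality gives $P(\psi\ne Y_t-Y_0\mid\text{type})\le e^{-m\kappa^2}\le1/(2t)$.

The absolute bias is therefore at most $4(m-1)\Delta+\Delta\le4m\Delta$. The average of $\psi$ has standard deviation at most $1/\sqrt N$, and the baseline estimator has standard deviation at most $1/(2\sqrt n)$. This proves Eq. (11). ∎
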